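\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ev}{\mathcal{E}}

\begin{document}

\title{The likelihood of a mechanistic admixture model: when it can be computed, and how smooth it is}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
In the two-source admixture model of Verdu and Rosenberg, the admixture fraction of an individual after $t$ generations takes $2^t+1$ values.
This growth led Buzbas and Rosenberg to analyze the model by approximate approximate Bayesian computation.
We ask whether its likelihood is in fact hard to evaluate, and what it looks like for large $t$.
Throughout, the hybrid population is infinite.
Suppose that each source contributes at least $\eta>0$ in every generation, at rates that otherwise vary freely.
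We show that any value of the likelihood can then be computed deterministically, with relative error $2^{-L}$, in time polynomial in the input length, $L$, and $1/\eta$.
When time-varying rates may be exponentially small, approximating the likelihood even within a factor $2^t$ is NP-hard.
For constant positive source contributions $a$ and $b$ with $a+b<1$, the limiting distribution is purely atomic if $a+b\geq 1/2$, and otherwise consists of atoms and a density.
On any subinterval of $(0,1)$, this density has $r$ integrable derivatives exactly when $a+b<2^{-r-1}$.
At the rates estimated by Buzbas and Rosenberg, it is continuous and has infinite variation on every such subinterval.

\newpage

\section{Introduction}
A statistical model is usually declared intractable because the obvious way of computing its likelihood is too expensive.
Inference then proceeds by simulation, at the price of summary statistics, tolerances, and other approximations.
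It is seldom known whether the difficulty belongs to the model or only to the obvious computation.

\citet{BR2013} introduced approximate approximate Bayesian computation (AABC) for models in which even simulation is costly.
Their example of such a model describes a hybrid population that receives parents from two source populations in every generation.
The number of possible admixture fractions doubles with each generation, and their application has $771$ generations.
We study the distribution that this doubling produces.
Can its probabilities be evaluated without following the whole support, and does it settle down to a distribution with a density?

\subsection{The admixture literature}
The model is due to \citet{VR2011}, who gave recursions for the distribution of the admixture fraction and for its moments, and studied their long-term behavior.
Later work has treated sex-specific contributions \citep{Goldberg2014}, simulation-based inference with finite genomes \citep{BV2018}, the number of genealogical ancestors from each source \citep{Mooney2023}, and moments in finite populations \citep{DoussonLys2026}.
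To our knowledge, neither the complexity of the likelihood nor the regularity of the limiting distribution has been determined.

\subsection{A limitation of existing methods}
The recursion for the distribution takes time exponential in the number $t$ of generations.
Counting matches in simulations is no remedy, because most points of the support have exponentially small probability.
Each probability is a coefficient of a polynomial of degree $2^t$ with a short recursive description, but such coefficients are hard to compute in general: those of $\prod_j(1+z^{w_j})$ count solutions of subset-sum problems.
For branching processes, there are asymptotic formulas for the coefficients of iterates of a fixed polynomial \citep{FO1984}, polynomial-time algorithms for extinction probabilities \citep{ESY2012}, and numerical methods for the density of the martingale limit \citep{CHM2026}.
None of these gives a prescribed point probability of the admixture model to a prescribed precision.

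With constant rates, the limiting distribution is a fixed point of an inhomogeneous smoothing transform \citep{AM2012}.
The general density theorems that we know concern homogeneous equations \citep{Liu2001,DM2018}, or require that some coefficient of the equation be nonzero almost surely \citep{Leckey2019}.
Here the equation is inhomogeneous, and all its coefficients vanish when both parents are immigrants.
The result is a dense set of atoms.

\subsection{Our contribution}
We prove three results for the infinite-population model.
First, the likelihood can be evaluated to any relative precision in polynomial time, provided that the contribution of each source in each generation is at least inverse-polynomial (Theorem 1).
Second, some such condition is needed, since the problem is NP-hard for time-varying histories with exponentially small contributions (Theorem 2).
Third, for constant positive rates, we find the exact number of integrable derivatives of the limiting density (Theorem 3).
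A density component appears when the total immigration rate falls below $1/2$, and each further halving of that rate adds one derivative.

\section{Review of the admixture model}
Individuals from source populations A and B have admixture fractions $1$ and $0$.
The fraction of a hybrid individual is the average of the fractions of its two parents.
We count generations backward from a sampled hybrid individual, who is at {\em depth} $0$.
Independently of all others, each parent of a hybrid ancestor at depth $g-1$ belongs to A, to B, or to the hybrid population with probabilities $a_g$, $b_g$, and $h_g$.
The population is founded at depth $t$, so $h_t=0$, and $h_g>0$ for $g<t$.
We call the list of these rates a {\em history}.

As in \citet{VR2011}, the population is infinite.
Ancestral lines therefore never merge, and sampled individuals are independent and identically distributed, as the theory of AABC assumes.
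The computations of \citet{BR2013} use a variant with $10^4$ individuals, which we do not analyze.

Let $A_g$, $B_g$, and $Z_g$ count the parents at depth $g$ that belong to A, to B, and to the hybrid population.
Then $Z_0=1$, and given the preceding depths,
\begin{equation}\label{eq:model}
(A_g,B_g,Z_g)\sim \mathrm{Multinomial}(2Z_{g-1};\,a_g,b_g,h_g).
\end{equation}
The admixture fraction of the sampled individual is $H_t=\sum_{g=1}^t2^{-g}A_g$, and the likelihood of a sample $x_1,\dots,x_n$ is $\prod_j\Pr(H_t=x_j)$.
Ancestry is conserved:
\begin{equation}\label{eq:mass}
\sum_{r=1}^{g}2^{-r}(A_r+B_r)+2^{-g}Z_g=1 .
\end{equation}

A history is {\em constant} if $(a_g,b_g,h_g)=(a,b,h)$ for all $g<t$.
These are the parameters $(p_A,p_B,p_H)$ of \citet{BR2013}.
Running (\ref{eq:model}) forever at these rates defines $H=\sum_{g\geq1}2^{-g}A_g$.
If $H_t$ and $H$ share their first $t-1$ depths, then (\ref{eq:mass}) gives
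\begin{equation}\label{eq:limit}
\E|H_t-H|\leq 2^{-(t-1)}\E Z_{t-1}=h^{t-1}.
\end{equation}
Thus, for $h<1$, the law of $H$ is the limiting distribution, whatever the founding proportions.

\section{The likelihood of an admixture fraction}

\subsection{Histories in which both sources keep contributing}
When immigration from both sources continues, the size of the support is not an obstacle.

\vskip 0.4cm
\noindent
{\em Theorem 1.}
Consider a history with rational rates and $\eta=\min_{g\leq t}\min(a_g,b_g)>0$, a point $x\in2^{-t}\Z\cap[0,1]$, and an integer $L\geq1$.
A deterministic algorithm computes $\Pr(H_t=x)$ and $\Pr(H_t\leq x)$, each with relative error at most $2^{-L}$.
Its number of bit operations is polynomial in the binary length of the history, in $L$, and in $1/\eta$.
\vskip 0.4cm

Appendix 1 contains the proof.
The idea is to fix a threshold $K$ and call depth $g$ {\em narrow} if $Z_g\leq K$, and {\em wide} otherwise.
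At a narrow depth, little ancestry remains unassigned, so only a few partial sums can still lead to $x$.
These can be listed.
At a wide depth there may be exponentially many possibilities, but the many immigrant parents randomize the next binary digit of $H_t$.
A run of wide depths therefore has a very smooth distribution, which $O(K)$ Fourier coefficients describe however long the run is.

\subsection{The algorithm}\label{sec:alg}
Let $K\geq1$, $M=K+2$, and $S_g=\sum_{r\leq g}2^{g-r}A_r$.
A pair of integers $(z,s)$ is {\em admissible} at depth $g$ if
\[
0\leq z\leq K\quad\text{and}\quad 0\leq2^gx-s\leq z+1 .
\]
There are at most $M^2$ such pairs.
For $0\leq g<g'\leq t$, write $\ell=g'-g$ and $V=\sum_{g<r\leq g'}2^{g-r}A_r$, and let $\Ev$ be the event that all depths strictly between $g$ and $g'$ are wide.
For $0\leq z,z'\leq K$, define
\begin{align*}
p_{g,g'}(z,z',y)&=\Pr(\Ev,\ Z_{g'}=z',\ 2^\ell V=y\mid Z_g=z),\\
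W^\xi_{g,g'}(z,z')&=\E[e^{\ii\xi V};\ \Ev,\ Z_{g'}=z'\mid Z_g=z].
\end{align*}
Conditioning on $Z_g=z$ means starting (\ref{eq:model}) with $z$ individuals at depth $g$.
The algorithm has three parts.

{\em Part I.}
For each $g$ and each $\xi=2\pi j/M$ with $-M<j\leq M$, put
\[
\psi_r(w)=\big(a_re^{\ii\xi2^{g-r}}+b_r+h_rw\big)^2 .
\]
For $g\leq r<g'$, let $U_{r,g'}(z,z')$ be the coefficient of $w^{z'}$ in $(\psi_{r+1}\circ\cdots\circ\psi_{g'}(w))^z$.
Compute these coefficients from the inside out, modulo $w^{K+1}$.
Then obtain the $(K+1)\times(K+1)$ matrices $W^\xi_{g,g'}$, in order of increasing $g'$, from
\begin{equation}\label{eq:renewal}
W^\xi_{g,g'}=U_{g,g'}-\sum_{g<r<g'}W^\xi_{g,r}\,U_{r,g'} .
\end{equation}

{\em Part II.}
When Part III calls for it, approximate $p_{g,g'}(z,z',y)$ by
\begin{equation}\label{eq:inversion}
\tilde p_{g,g'}(z,z',y)=\frac1{M2^\ell}\sum_{-M<j\leq M}W^{2\pi j/M}_{g,g'}(z,z')\,e^{-2\pi\ii jy/(M2^\ell)}
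\end{equation}
if $0\leq y<M2^\ell$, and by zero otherwise.

{\em Part III.}
Let $\tilde u_0$ be the unit mass at $(1,0)$.
For $g'=1,\dots,t$ and each $(z',s')$ admissible at depth $g'$, compute
\begin{equation}\label{eq:forward}
\tilde u_{g'}(z',s')=\sum_{g<g'}\ \sum_{(z,s)}\tilde u_g(z,s)\,\tilde p_{g,g'}(z,z',s'-2^{g'-g}s),
\end{equation}
where $(z,s)$ runs over the pairs admissible at depth $g$.
Return the real part of $\tilde u_t(0,2^tx)$.

\subsection{Histories with rare immigration}
If immigration is very rare, a wide depth need not contain any immigrant, and the smoothing is lost.
The problem then becomes hard for every algorithm.

\vskip 0.4cm
\noindent
{\em Theorem 2.}
Given a time-varying history with rational rates written in binary, including the founding proportions, and a point $x$, it is NP-hard to approximate $\Pr(H_t=x)$ within a factor $2^t$.
This holds even if $a_g,b_g\geq2^{-8t^2}$ for every $g$.
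In particular, unless $\mathrm{P}=\mathrm{NP}$, the quantity $1/\eta$ in Theorem 1 cannot be replaced by $\log(1/\eta)$.
\vskip 0.4cm

The reduction is in Appendix 2.
An immigrant from B at depth $g$ displaces a share $2^{-g}$ of the founders, so it lowers $H_t$ by about $2^{-g}a_t$.
Several such immigrants subtract several shifted copies of the binary expansion of $a_t$.
We write the weights of a subset-sum problem into that expansion, so that the chosen weights are added in one block of digits.
Immigrants from A are allowed to correct the digits outside this block.

\subsection{The limiting distribution for a constant history}
Let $a,b,h>0$.
The process $(Z_g)$ is a Galton--Watson process with mean $2h$, and it can survive only if $h>1/2$.
In that case, put
\[
q=\frac{1-h}{h},\qquad \lambda=2(1-h),\qquad \gamma=\log_2(1/\lambda).
\]
Let $\omega$ be the law of the admixture fraction of a parent, given that the parent has finitely many hybrid ancestors (an immigrant has none).
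Let $\nu$ be the law of $\sum_{k\geq1}2^{-k}Y_k$, where the $Y_k$ are independent with law $\omega$.
Define
\[
N_k=\sup_x\nu([x,x+2^{-k}]),\qquad \sigma=\gamma-1+\liminf_{k\to\infty}k^{-1}\log_2(1/N_k).
\]
We write $W^{r,1}(I)$ for the functions whose weak derivatives up to order $r$ are integrable on $I$.

\vskip 0.4cm
\noindent
{\em Theorem 3.}
Let $a,b,h>0$.
If $h\leq1/2$, then $H$ is almost surely a dyadic rational.
If $h>1/2$, the following hold for every nonempty open interval $I\subset(0,1)$.
\begin{enumerate}
\item[(i)] $H$ is a dyadic rational with probability $q^2$. Given that it is not, it has a density $f$, whose Fourier transform satisfies $0<\limsup_{\xi\to\infty}\xi^\gamma|\hat f(\xi)|<\infty$.
\item[(ii)] For every integer $r\geq1$,
\[
f\in W^{r,1}(I)\quad\text{if and only if}\quad a+b<2^{-r-1}.
\]
If $a+b>1/4$, no version of $f$ has bounded variation on $I$.
\item[(iii)] If $\sigma>0$, then $f$ has a version that is H\"older continuous of every order below $\min(\sigma,1)$. If $\sigma<0$, then $f$ is not essentially bounded on $I$. With $\rho(y)=1-\sqrt{1-4hy}$,
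\begin{equation}\label{eq:sigma}
2\rho(\max(a,b))\ \leq\ 2^{-\sigma}\ \leq\ 2\lambda-2\rho(\min(a,b)).
\end{equation}
\end{enumerate}

Appendix 3 contains the proof.
The number $\lambda$ is the probability that an individual with infinite hybrid ancestry has exactly one parent with infinite hybrid ancestry.
With probability $\lambda^k$, therefore, all of its remote ancestry passes through a single ancestor at depth $k$.
Such pedigrees contribute copies of $f$ compressed to width $2^{-k}$, whose $r$th derivatives are larger by a factor $2^{rk}$ in $L^1$.
This suggests the condition $2^r\lambda<1$.
The copies overlap, and the main work is to show that their oscillations do not cancel on any interval, for any rates.

\section{Applications}

\subsection{Example 1: The estimated Central African history}
From the data of \citet{Verdu2009}, \citet{BR2013} obtained the posterior means $(a,b,h)=(0.151,0.132,0.717)$, with $t=771$ and equal founding proportions.

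{\em Results.}
Theorem 1 applies with $\eta=0.132$.
By (\ref{eq:limit}), $\E|H_t-H|<10^{-111}$.
Theorem 3 gives $q^2\approx0.156$ and $\gamma\approx0.821$, so about 15.6\% of the limiting distribution lies on dyadic rationals, and the rest has a density.
The upper bound in (\ref{eq:sigma}) is less than $0.709$, so $\sigma>0.49$ and the density is continuous.
However, $a+b=0.283$ exceeds $1/4$.
The density therefore has infinite variation on every subinterval of $(0,1)$, and it is monotone on none.

\subsection{Example 2: Unequal and small contributions}
We compare strong one-sided immigration, $(a,b,h)=(0.38,0.02,0.60)$, with weak symmetric immigration, $(a,b,h)=(0.01,0.01,0.98)$.

{\em Results.}
The lower bound in (\ref{eq:sigma}) exceeds $1$ exactly when $h\max(a,b)>3/16$.
This holds for the first history.
Its atoms have total mass $4/9$, and its density is unbounded on every subinterval of $(0,1)$.
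In the second history the atoms have mass about $0.0004$.
Since $2^{-6}<0.02<2^{-5}$, its density has exactly four integrable derivatives on every such subinterval.

\section{Discussion}
The doubling of the support does not by itself make the admixture likelihood hard to compute.
For the constant histories that motivated AABC, with both contributions bounded away from zero, the likelihood of an infinite population is computable in polynomial time.
In principle, Bayesian inference for this model then needs no summary statistic, tolerance, or resampling.
Since Theorem 1 includes the distribution function, it also covers fractions that are recorded after rounding.

This is a statement about complexity.
The polynomial in Appendix 1 has high degree, we have not implemented the algorithm, and we do not claim that it is faster than AABC at $t=771$.
Likewise, Theorem 2 concerns the relative accuracy of point probabilities in the worst case.
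It does not say that coarse features of the distribution are hard to approximate.

Several cases remain open.
We have not treated the joint likelihood of individuals who share a finite pedigree, or histories in which only one source continues to contribute.
Theorem 3 does not decide whether $f$ has bounded variation at $a+b=1/4$, or whether it is bounded when $\sigma=0$.

\section*{Appendix 1}
We prove Theorem 1, first for additive error $2^{-L}$ in $\Pr(H_t=x)$.

{\em The exact recursions.}
By (\ref{eq:model}) and induction on $g'-r$,
\[
\E\Big[\exp\Big(\ii\xi\sum_{r<l\leq g'}2^{g-l}A_l\Big)w^{Z_{g'}}\ \Big|\ Z_r=z\Big]=(\psi_{r+1}\circ\cdots\circ\psi_{g'}(w))^z .
\]
Thus $U_{g,g'}$ is the analogue of $W^\xi_{g,g'}$ without the restriction $\Ev$.
Splitting according to the first narrow depth after $g$ proves (\ref{eq:renewal}).
Each $\psi_r$ is a polynomial, so working modulo $w^{K+1}$ loses nothing.

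If $0\leq2^{g+1}x-S_{g+1}\leq Z_{g+1}+1$, then
\begin{equation}\label{eq:nested}
0\leq2(2^gx-S_g)\leq Z_{g+1}+A_{g+1}+2\leq2(Z_g+1).
\end{equation}
Hence a path of $(Z_g,S_g)$ that ends at an admissible pair is admissible at all its earlier narrow depths.
Let $u_g(z,s)=\Pr(Z_g=z,S_g=s)$.
Splitting according to the last narrow depth before $g'$ shows that $u$ satisfies (\ref{eq:forward}) with $p$ in place of $\tilde p$.
Also, $u_t(0,2^tx)=\Pr(H_t=x)$.

{\em The omitted frequencies.}
Given $Z_g=z\leq K$, conservation of ancestry gives $0\leq V\leq z$, so $2^\ell V$ is an integer in $[0,M2^\ell)$.
By Fourier inversion modulo $M2^\ell$, formula (\ref{eq:inversion}) would equal $p_{g,g'}$ if its sum ran over $-M2^{\ell-1}<j\leq M2^{\ell-1}$.
For $\ell=1$, no term is missing.
For $\ell\geq2$, the missing frequencies satisfy $2\pi\leq|\xi|\leq\pi2^\ell$.

For such a $\xi$, choose $r$ with $g+2\leq r\leq g'$ such that $v=\xi2^{g-r}$ satisfies $\pi/2\leq|v|\leq\pi$.
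Then
\[
|a_re^{\ii v}+b_r|\leq\sqrt{a_r^2+b_r^2}\leq a_r+b_r-\eta/2 .
\]
Given the whole path of $Z$, the counts $A_l$ are independent, and $A_l$ is binomial with $2Z_{l-1}-Z_l$ trials and success probability $a_l/(a_l+b_l)$.
The conditional expectation of $e^{\ii\xi V}$ therefore has modulus at most $\vartheta^{2Z_{r-1}-Z_r}$, where $\vartheta=|a_re^{\ii v}+b_r|/(a_r+b_r)$.
Moreover,
\[
\E[\vartheta^{2Z_{r-1}-Z_r}\mid Z_{r-1}]=(h_r+|a_re^{\ii v}+b_r|)^{2Z_{r-1}}\leq(1-\eta/2)^{2Z_{r-1}} .
\]
Since $g<r-1<g'$, we have $Z_{r-1}>K$ on $\Ev$.
It follows that $|W^\xi_{g,g'}(z,z')|\leq e^{-\eta K}$.
Fewer than $M2^\ell$ terms are missing, so
\[
|\tilde p_{g,g'}(z,z',y)-p_{g,g'}(z,z',y)|\leq e^{-\eta K}.
\]

{\em Propagation of the error.}
Put $\delta=M^2e^{-\eta K}$, and choose $K\geq t$ so that $3^t\delta\leq2^{-L}$.
A value $K=O(\eta^{-1}(t+L+\log(1/\eta)))$ suffices.
For fixed $g,g'$ and $(z,s)$, the errors in $\tilde p$ sum to at most $\delta$ over the admissible $(z',s')$.
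The moduli $|\tilde p|$ thus sum to at most $1+\delta\leq2$.
Let $e_g$ be the sum of $|\tilde u_g-u_g|$ over the admissible pairs.
Then $e_0=0$ and $e_{g'}\leq\sum_{g<g'}(2e_g+\delta)$.
By induction, $e_g\leq(3^g-1)\delta/2$, so $e_t\leq2^{-L-1}$.

{\em Cost.}
Part I takes $O(t^3K^4)$ arithmetic operations, and Parts II and III take $O(t^2K^5)$.
Their inputs are rational numbers and roots of unity, each computable in time polynomial in its description and in the number of bits required.
The series in Part I have coefficients whose moduli sum to at most $1$, and the entries of $U$, $W$, $\tilde p$, and $\tilde u$ have modulus at most $2$.
All intermediate values are therefore bounded by some $B$ polynomial in $K$.
As long as all errors are below $1$, an addition or multiplication multiplies the largest error by $O(B)$, apart from its own rounding.
Fixed-point arithmetic with $L+O(t^2K^5\log B)$ bits thus keeps the total rounding error below $2^{-L-1}$.

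{\em The distribution function.}
The case $x=1$ is trivial, so let $x<1$.
If $\chi_1,\dots,\chi_t$ are fair bits, independent of each other and of the pedigree, then
\[
\Pr\Big(H_t+\sum_{g\leq t}2^{-g}\chi_g=x\Big)=2^{-t}\Pr(H_t\leq x).
\]
Replace $A_r$ by $A_r+\chi_r$ in the definitions of $S_g$ and $V$.
Inequality (\ref{eq:nested}) still holds, and $V\leq K+1<M$.
The matrix $W^\xi_{g,g'}$ from Part I is multiplied by $\prod_{l=1}^{\ell}(1+e^{\ii\xi2^{-l}})/2$, which has modulus at most $1$.
The argument above applies, with $L+t$ in place of $L$.

{\em Relative error.}
Every $x\in2^{-t}\Z\cap[0,1]$ is produced by a pedigree with one hybrid parent and one immigrant at each depth $g<t$, and with $A_t\in\{0,1,2\}$.
Consequently,
\[
\Pr(H_t\leq x)\geq\Pr(H_t=x)\geq\eta^{t+1}\prod_{g<t}h_g .
\]
The logarithm of the reciprocal of this bound is polynomial in the length of the history.
Increasing $L$ by that amount converts additive error to relative error. \hfill$\square$

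\section*{Appendix 2}
We prove Theorem 2 by reduction from exact cover, which is NP-complete \citep{Karp1972}.
An instance consists of nonempty sets $C_1,\dots,C_k\subset\{0,\dots,u-1\}$, and the question is whether some of them partition $\{0,\dots,u-1\}$.
We use Karp's encoding of sets as integers, and the classical Kronecker substitution to place a scalar product inside one multiplication.

{\em The history.}
Let $s=\max(k+u,s_0)$, where $s_0$ is a large absolute constant, and put
\[
\beta=2^s,\qquad w_j=\sum_{c\in C_j}\beta^c,\qquad T=\sum_{c=0}^{u-1}\beta^c,
\]
\[
P=s(u+3),\qquad Q=P(k+2),\qquad D=P(2k+3),\qquad t=4D,\qquad \epsilon=2^{-6t}.
\]
Then $1\leq w_j\leq T<\beta^u$.
Since $t=O(s^3)$, we may assume that $\beta\geq100t$.
Define
\[
\kappa=2^{-Q}\sum_{l=1}^kw_l2^{-Pl},\qquad x=\kappa-T2^{-D}.
\]
We have $2^{-Q-P}\leq\kappa<2^{-Q}$, and $x$ is a multiple of $2^{-D}$ in $(0,1)$.

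Take founding proportions $(a_t,b_t)=(\kappa,1-\kappa)$.
For $g<t$, set
\begin{align*}
b_g&=\epsilon2^{-g}\quad\text{if } g=P(k+1-j)\text{ for some }1\leq j\leq k,\\
a_g&=\epsilon2^{-g}\quad\text{if } Q<g\leq D-P\ \text{ or }\ D+s<g<t.
\end{align*}
For now, let the other $a_g$ and $b_g$ be zero.
The history can be written down in polynomial time.

Write $X=\sum_{g<t}2^{-g}A_g$, $X'=\sum_{g<t}2^{-g}B_g$, and $y_j=B_{P(k+1-j)}$.
Given the depths before $t$, equation (\ref{eq:mass}) shows that $A_t$ is binomial with $N=2^t(1-X-X')$ trials and success probability $\kappa$.
The event $H_t=x$ is the event that $A_t$ equals $J=2^t(x-X)$, and
\begin{equation}\label{eq:Delta}
J-N\kappa=2^{t-D}\Delta,\qquad \Delta=2^D\big(\kappa X'-(1-\kappa)X\big)-T .
\end{equation}
If $\sum_jy_j\leq t$, then
\begin{equation}\label{eq:block}
2^D\kappa X'=\sum_{l,j}w_ly_j2^{P(j-l)}=2^PR+\sum_jw_jy_j+\theta,
\end{equation}
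where $R$ is a nonnegative integer and $0\leq\theta\leq kt\beta^u2^{-P}\leq1/(100\beta)$.

{\em Suppose there is no exact cover.}
Let $F$ be the number of immigrants before depth $t$.
Assign independent population labels to all $2^g$ positions at each depth $g<t$ of the full binary pedigree.
The number of source labels is at least $F$ and has mean at most $t\epsilon$.
Hence
\[
\Pr(F>t)\leq(t\epsilon)^{t+1}/(t+1)!\leq(e\epsilon)^{t+1}.
\]

Now assume $F\leq t$.
The sum $\sum_jw_jy_j$ involves no carries in base $\beta$, so it could equal $T$ only if $y$ described an exact cover.
Thus $0<|\sum_jw_jy_j-T|\leq t\beta^u<2^P$.
The choice of the $a_g$ puts $2^DX$ within $t/\beta\leq1/100$ of a multiple of $2^P$.
Also, $2^D\kappa X\leq t2^{D-2Q}=t2^{-P}\leq1/100$.
By (\ref{eq:block}), $\Delta$ is within $3/100$ of an integer that is not divisible by $2^P$, so $|\Delta|\geq1/2$.
The inequality of \citet{Hoeffding1963} bounds the conditional probability of $A_t=J$ by $\exp(-2(J-N\kappa)^2/2^t)$.
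For large $s_0$, we obtain
\begin{equation}\label{eq:no}
\Pr(H_t=x)\leq(e\epsilon)^{t+1}+\exp(-2^{t/2-1})\leq\epsilon^t2^{-4t-6}.
\end{equation}

{\em Suppose there is an exact cover.}
Let $y\in\{0,1\}^k$ describe it, let $X'<1/4$ be the corresponding value, and put $X^*=(\kappa X'-T2^{-D})/(1-\kappa)$.
By (\ref{eq:block}), $0\leq X^*<2^{-Q}$ and
\[
2^DX^*=2^PR+\theta+2^D\kappa X^*,\qquad 0\leq\theta+2^D\kappa X^*\leq\theta+2^{-P}<2^{-s}.
\]
Every nonzero binary digit of $X^*$ before position $t$ is therefore at a depth with $a_g>0$.
Prescribe one immigrant from A at each such depth, the immigrants from B given by $y$, and no others before depth $t$.
Since $X+X'\leq1/2$, there are between $2^{g-1}$ and $2^g$ parents at depth $g$.
The prescribed counts at each depth have conditional probability at least $(1-\epsilon)\epsilon/2$, so all of them occur with probability at least $(\epsilon/2)^t/2$.

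On this event, $J-N\kappa=2^t(1-\kappa)(X^*-X)\in[0,2]$ and $N\kappa(1-\kappa)\geq2^{t-2-Q-P}\geq8$.
In particular, $0\leq J\leq N$.
The binomial probability of $J$ is at least $(N+1)^{-1}e^{-N\,\mathrm{KL}(J/N\|\kappa)}$ \citep[Theorem 11.1.4]{CT2006}.
Bounding the Kullback--Leibler divergence by the chi-squared divergence gives
\[
N\,\mathrm{KL}(J/N\|\kappa)\leq\frac{(J-N\kappa)^2}{N\kappa(1-\kappa)}\leq\frac12 .
\]
The binomial probability is thus at least $2^{-t-2}$, and
\begin{equation}\label{eq:yes}
\Pr(H_t=x)\geq\epsilon^t2^{-2t-3}.
\end{equation}

{\em Positive rates.}
Finally, raise every zero $a_g$ or $b_g$ to $2^{-8t^2}$, and lower $h_g$ accordingly.
Coupling the labels shows that $\Pr(H_t=x)$ changes by at most $2^{t+1-8t^2}\leq\epsilon^t2^{-4t-6}$.
The bounds (\ref{eq:no}) and (\ref{eq:yes}) become $\epsilon^t2^{-4t-5}$ and $\epsilon^t2^{-2t-4}$.
Their ratio exceeds $2^{2t}$, so an approximation within a factor $2^t$ decides the instance. \hfill$\square$

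\section*{Appendix 3}
We prove Theorem 3.
The split by extinction and the Fourier upper bound follow the classical treatment of the Galton--Watson martingale limit \citep{Athreya1971,Dubuc1971}.
Testing a Fourier transform along a resonant geometric sequence goes back to \citet{Erdos1939}.

For a finite signed measure $\tau$, let $\hat\tau(\xi)=\int e^{\ii\xi x}\tau(dx)$, let $\|\tau\|$ be its total variation norm, and let $\Sc\tau$ be its image under $x\mapsto x/2$.
Constants $C$ may depend on the rates.

{\em The fixed-point equations.}
If $h\leq1/2$, the process $(Z_g)$ dies out almost surely, and $H$ is a finite sum.
Let $h>1/2$.
The extinction probability is $q^2$, the smaller root of $y=(1-h+hy)^2$.
Let $\mu$ be the law of $H$ given survival.
A parent has finitely many hybrid ancestors with probability $1-h+hq^2=q$, so its fraction has law $q\omega+(1-q)\mu$.
The ancestry of a hybrid individual is finite exactly when that of both parents is finite.
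Using $hq=1-h$ and $2q/(1+q)=\lambda$, we get
\begin{align}
\omega&=q^{-1}(a\delta_1+b\delta_0)+(1-h)\Sc(\omega*\omega),\label{eq:omega}\\
\mu&=\Sc(\mu*G),\qquad G=\lambda\omega+(1-\lambda)\mu.\label{eq:mu}
\end{align}
All these probability measures live on $[0,1]$, and $\omega$ has atoms at $0$, $1/2$, and $1$.
Equation (\ref{eq:mu}) gives $\hat\mu(2\xi)=\hat\mu(\xi)\hat G(\xi)$.

{\em Existence and smoothness of the density.}
Let $\Theta(y)=\lambda y+(1-\lambda)y^2$.
For $0\leq y_0<1$, the iterates $y_k=\Theta(y_{k-1})$ satisfy $y_k\leq(\lambda+(1-\lambda)y_0)^k$, so they are summable.
Therefore
\begin{equation}\label{eq:iterate}
y_k=\lambda^ky_0\prod_{l<k}\big(1+(1-\lambda)y_l/\lambda\big)=O(\lambda^k).
\end{equation}
Since $G$ has atoms at $0$ and $1$, the maximum of $|\hat\mu(\xi)|\leq|\hat G(\xi/2)|$ over $1\leq|\xi|\leq2$ is less than $1$.
Also, $|\hat\mu(2\xi)|\leq\Theta(|\hat\mu(\xi)|)$.
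By (\ref{eq:iterate}),
\begin{equation}\label{eq:decay}
|\hat\mu(\xi)|\leq C(1+|\xi|)^{-\gamma}.
\end{equation}

Let $e(R)$ be the infimum of $\|\mu-u\|$ over the functions $u\in L^1$ whose Fourier transforms vanish outside $(-R,R)$.
For such a $u$,
\begin{multline*}
\mu-\Sc\big(\lambda\,u*\omega+(1-\lambda)(2\mu*u-u*u)\big)\\
=\Sc\big(\lambda(\mu-u)*\omega+(1-\lambda)(\mu-u)*(\mu-u)\big).
\end{multline*}
The function subtracted on the left is integrable, and its transform vanishes outside $(-2R,2R)$.
Thus $e(2R)\leq\Theta(e(R))$.

Iterating $\mu\geq(1-\lambda)\Sc(\mu*\mu)$ shows that $\mu$ dominates a positive multiple of $\Sc^k(\mu^{*2^k})$.
When $2^k\gamma>1$, that measure has an integrable transform by (\ref{eq:decay}), and hence a density.
So $\mu$ is at distance less than $1$ from $L^1$.
Functions with compactly supported transforms are dense in $L^1$, so $e(R)<1$ for some $R$.
Now (\ref{eq:iterate}) gives
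\begin{equation}\label{eq:approx}
e(2^{k-1})\leq C\lambda^k\qquad(k\geq0).
\end{equation}
In particular, $\mu$ has a density $f$.
Up to a null event, $H$ is therefore dyadic exactly when $(Z_g)$ dies out.

Fix a Schwartz function $\varphi$ with $\hat\varphi$ supported in $1/2\leq|\xi|\leq2$ and $\sum_{k\in\Z}\hat\varphi(2^{-k}\xi)=1$ for $\xi\neq0$.
Put $\varphi_k(x)=2^k\varphi(2^kx)$.
Then $f$ is the sum of a Schwartz function and $\sum_{k\geq1}f*\varphi_k$.
Convolution with $\varphi_k$ annihilates the functions $u$ that define $e(2^{k-1})$, so
\[
\|(f*\varphi_k)^{(r)}\|_1\leq e(2^{k-1})\,\|\varphi_k^{(r)}\|_1\leq C\|\varphi^{(r)}\|_1(2^r\lambda)^k .
\]
Hence $f\in W^{r,1}(\mathbf{R})$ if $r<\gamma$, that is, if $a+b<2^{-r-1}$.

{\em Resonant frequencies.}
Let $d_l=\omega\{x:2^lx\notin\Z\}$.
Equation (\ref{eq:omega}) gives $d_l\leq2(1-h)d_{l-1}$ for $l\geq1$, so $d_l\leq\lambda^l$.
Together with (\ref{eq:decay}), this gives
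\begin{equation}\label{eq:resonance}
\big|\lambda^{-1}\hat G(2\pi j2^l+v)-\hat\omega(v)\big|\leq C\lambda^l,
\end{equation}
uniformly over integers $j\geq1$, $l\geq0$ and real $v\geq-\pi2^l$.
Since $\hat G$ is Lipschitz and $\hat G(0)=1$, both products in
\[
c_j=\prod_{l<0}\hat G(2\pi j2^l)\ \prod_{l\geq0}\lambda^{-1}\hat G(2\pi j2^l)
\]
converge absolutely.
The first equals $\hat\mu(2\pi j)$.

For fixed $j$ and real $v$,
\[
\lambda^{-k}\hat\mu(2\pi j2^k+v)=\hat\mu(2\pi j+v2^{-k})\prod_{l=0}^{k-1}\lambda^{-1}\hat G(2\pi j2^l+v2^{l-k}).
\]
For large $k$, each factor with $l\geq k/2$ is $\hat\omega(v2^{l-k})+O(\lambda^{k/2})$ by (\ref{eq:resonance}).
The product of these factors tends to $\prod_{n\geq1}\hat\omega(v2^{-n})=\hat\nu(v)$.
Each factor with $l<k/2$ is within $O(2^{-k/2})$ of the corresponding factor of $c_j$.
Thus
\begin{equation}\label{eq:demod}
\lambda^{-k}\hat\mu(2\pi j2^k+v)\longrightarrow c_j\,\hat\nu(v)\qquad(k\to\infty).
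\end{equation}

{\em Some $c_j$ is nonzero.}
We first show that $c_*=\inf_{l\in\Z}|\hat\omega(2\pi2^l)|$ is positive.
For $l\geq0$, equation (\ref{eq:omega}) and $(a+b)/q=h$ give $\mathrm{Re}\,\hat\omega(2\pi2^l)\geq h-(1-h)>0$.
For $l=-1$, we have $\mathrm{Im}\,\hat\omega(\pi)\geq\omega\{1/2\}$.
For $l\leq-2$, the real part is at least $\omega\{0\}$.

Take $j=2^n+1$ with $n\geq1$.
The arguments of $\hat G$ in $c_j$ are then the numbers $\theta_l=2\pi2^l+2\pi2^{l-n}$, for $l\in\Z$.
It suffices to find $n$ such that none of them is a zero of $\hat G$.
There are three ranges.
\begin{itemize}
\item Apply (\ref{eq:resonance}) with $j=1$ and $v=2\pi2^{l-n}$. It gives $\lambda^{-1}|\hat G(\theta_l)|\geq c_*-C\lambda^l>0$ for $l\geq l_0$, where $l_0\geq0$ does not depend on $n$.
\item For $l\leq-3$, we have $0<\theta_l\leq\pi/2$, so $\mathrm{Re}\,\hat G(\theta_l)\geq G\{0\}>0$.
\item For each of the finitely many remaining $l$, the number $\theta_l$ differs from $2\pi2^l$ and tends to it as $n\to\infty$. The entire function $\hat G$ has isolated zeros, so $\hat G(\theta_l)\neq0$ for all large $n$.
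\end{itemize}
We fix a $j$ with $c_j\neq0$ and write $\xi_k=2\pi j2^k$.
Since $\lambda^{-k}=2^{k\gamma}$, the bound (\ref{eq:decay}) and the limit (\ref{eq:demod}) at $v=0$ complete part (i).

{\em Roughness on every interval.}
Let $\zeta\geq0$ be smooth, nonzero, and compactly supported in $I$.
By (\ref{eq:decay}), the left side of (\ref{eq:demod}) is $O((1+|v|)^\gamma)$ uniformly in $k$.
Fourier inversion of $\zeta$ and dominated convergence give
\[
\lambda^{-k}\,\widehat{\zeta f}(\xi_k)=\frac1{2\pi}\int\hat\zeta(-v)\,\lambda^{-k}\hat\mu(\xi_k+v)\,dv\longrightarrow c_j\int\zeta\,d\nu .
\]
The measure $\nu$ charges every dyadic subinterval of $[0,1]$, because $\omega$ has atoms at $0$ and $1$.
The limit is therefore nonzero.
If $f\in W^{r,1}(I)$, then $\xi^r\widehat{\zeta f}(\xi)\to0$ by the Riemann--Lebesgue lemma, which forces $r<\gamma$.
If a version of $f$ has bounded variation on $I$, then $\widehat{\zeta f}(\xi)=O(1/\xi)$.
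This forces $\gamma\geq1$, that is, $a+b\leq1/4$.
Part (ii) follows.

{\em Continuity and unboundedness.}
Put $\nu_k=\Sc\omega*\cdots*\Sc^k\omega$, $w_0=\omega\{0\}$, and $w_1=\omega\{1\}$.
Since $\nu=\nu_k*\Sc^k\nu$, every interval of length $2^{-k}$ has $\nu_k$-mass at most $2N_k$.

For $1\leq l\leq k$, use (\ref{eq:approx}) to choose $u_l$ with $\|\mu-u_l\|\leq C\lambda^{k-l}$ and $\hat u_l(\xi)=0$ for $|\xi|\geq2^{k-l-1}$.
Set $\tau_l=\lambda^{-1}(1-\lambda)(\mu-u_l)$.
On the support of $\hat\varphi_k$, we have $\hat G(2^{-l}\xi)=\lambda(\hat\omega+\hat\tau_l)(2^{-l}\xi)$.
Hence
\[
f*\varphi_k=\lambda^k\,\varphi_k*\Sc^k\mu*\Sc(\omega+\tau_1)*\cdots*\Sc^k(\omega+\tau_k).
\]
Expand this convolution, and bound each factor $\Sc^l\tau_l$ by its total variation norm.
Since $\delta_0\leq\omega/w_0$, each missing factor $\Sc^l\omega$ can be restored at the cost of a factor $1/w_0$.
This gives
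\[
\|f*\varphi_k\|_\infty\leq\lambda^k\prod_{l=1}^k\Big(1+\frac{\|\tau_l\|}{w_0}\Big)\,\big\||\varphi_k|*\nu_k\big\|_\infty\leq C(2\lambda)^kN_k .
\]
The right side is $O(2^{-k\sigma'})$ for every $\sigma'<\sigma$.
For $0<\sigma'<1$, this bound on the dyadic blocks implies H\"older continuity of order $\sigma'$ \citep{Triebel1983}.

In the other direction, (\ref{eq:mu}) gives $\mu\geq\lambda^k\nu_k*\Sc^k\mu$.
Both $\Sc^k\mu$ and $\Sc^k\nu$ live on $[0,2^{-k}]$, so
\[
\mu([x-2^{-k},x+2^{1-k}])\geq\lambda^k\nu([x,x+2^{-k}]).
\]
Thus $\|f\|_\infty\geq(2\lambda)^kN_k/3$ for every $k$, and $\|f\|_\infty=\infty$ if $\sigma<0$.
The same domination shows that, on each dyadic subinterval of $[0,1]$, $f$ is at least a positive multiple of a rescaled copy of itself.
So $f$ is not essentially bounded on $I$.

{\em The bounds on $\sigma$.}
Taking $Y_1,\dots,Y_k$ all equal to $0$, or all equal to $1$, gives $N_k\geq\max(w_0,w_1)^k$.
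For an upper bound, let $\tilde N_k\geq N_k$ be the supremum of $\nu(J+\Z)$ over closed intervals $J$ of length $2^{-k}$.
Since $\nu=\Sc(\nu*\omega)$,
\[
\nu(J+\Z)=\int\nu(2J-y+2\Z)\,\omega(dy).
\]
For $k\geq2$, the sets that correspond to $y=0$ and $y=1$ are disjoint, with union $2J+\Z$.
These two atoms contribute at most $\max(w_0,w_1)\tilde N_{k-1}$, and the rest of $\omega$ contributes at most $(1-w_0-w_1)\tilde N_{k-1}$.
Thus $\tilde N_k\leq(1-\min(w_0,w_1))\tilde N_{k-1}$, and
\[
2\lambda\max(w_0,w_1)\leq2^{-\sigma}\leq2\lambda\big(1-\min(w_0,w_1)\big).
\]
Finally, (\ref{eq:omega}) gives $w_1=a/q+(1-h)w_1^2$.
The larger root exceeds $1$, so $\lambda w_1=\rho(a)$.
In the same way, $\lambda w_0=\rho(b)$.
This proves (\ref{eq:sigma}) and completes part (iii). \hfill$\square$

\end{document}
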